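\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\ee}{{\rm e}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf X}
\newcommand{\bI}{\mathbf I}

\begin{document}
\title[Efficient tests for series correlation]{Efficient Tests for Series Correlation in Linear Regression with Proportionally Many Random Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the best local power for detecting autoregressive errors in a linear regression with $p/n\to c\in(0,1)$ and unrestricted coefficients. The regressors are linear transforms of i.i.d.\ standardized variables with a bounded density, and are independent of the errors. The innovation density $f$ has finite Fisher information, and fourth moments are finite. For all but countably many $c$, and for all $c$ if $f$ is log-concave, the experiment given by the residuals is locally asymptotically normal with information $c(\sigma^2/\tau_c-1+c)$. Here $\sigma^2$ is the innovation variance and $\tau_c$ solves a one-dimensional entropy minimization. The Durbin--Watson and Box--Pierce tests use only $(1-c)^2$, which is strictly less unless $f$ is normal. We construct permutation tests that attain the bound without knowledge of $f$ or of the regressor covariance. They have exact level whenever the observations are exchangeable. For Gaussian regressors and log-concave $f$, a version computable in polynomial time attains the bound.
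\end{abstract}

\maketitle

\section{Introduction}

Consider the linear regression model
\begin{equation}\label{model}
y_t=x_t'\beta+\eps_t,\qquad t=1,\dots,n,
\end{equation}
with design matrix $\bX=(x_1,\dots,x_n)'$ and unknown coefficient vector $\beta\in\mathbb R^p$. Standard inference on $\beta$ can be badly misleading when the errors are serially correlated, so this possibility is routinely tested. The usual tests are built from the autocorrelations $\gamma_j/\gamma_0$ of the least squares residuals $e_1,\dots,e_n$, where $\gamma_j=\sum_{t>j}e_te_{t-j}$. The best known are those of Durbin and Watson \cite{DW50,DW71} and of Box and Pierce \cite{BP}. Yin \cite{Yin} proposed calibrations of such statistics for non-Gaussian errors and $p/n\to c\in[0,1)$, and examined their power by simulation. Biswas and Kashlak \cite{BK} recently calibrated quadratic statistics by randomization. This leaves open how much power is available, and whether residual autocorrelations capture it.

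For fixed $p$ the answer is classical. If the innovations have variance $\sigma^2$ and Fisher information $I$, the information per observation about an autoregressive coefficient is $\sigma^2I\ge1$, whereas the autocorrelations carry information $1$; see Swensen \cite{Sw}. The full information can be recovered by the rank methods of Hallin, Ingenbleek and Puri \cite{HIP} and Hallin and Puri \cite{HP}. It can even be recovered without knowing the innovation density, as shown by Kreiss \cite{Kr} and Drost, Klaassen and Werker \cite{DKW}. A multivariate rank-based Durbin--Watson test is given in \cite{HLL}. These results depend on the fact that residuals are close to errors.

When $p$ is proportional to $n$, they are not close. An out-of-sample residual then behaves like the error plus an independent normal variable whose variance does not vanish \cite{EK,DM,EP}. For known log-concave error densities, Bean, Bickel, El Karoui and Yu \cite{Bean} found the convex loss that minimizes this variance. Barbier, Krzakala, Macris, Miolane and Zdeborov\'a \cite{BKMMZ} computed the limiting mutual information and the Bayes risks when the coefficients have an i.i.d.\ prior. These works concern estimation with independent errors. To our knowledge, the best power against series correlation has not been determined in this regime for non-Gaussian errors.

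The present paper determines it for random designs with independent components, under the assumptions of Section \ref{sec:not}. Let $f$ be the innovation density, let $H(\tau)$ be the entropy of $f*N(0,\tau)$, and suppose that
\[
\tau_c=\mathop{\rm argmin}_{\tau>0}\Big\{H(\tau)-\frac c2\log\tau\Big\}
\]
is unique. This excludes at most countably many $c$, and none if $f$ is log-concave. We prove that the classical information $\sigma^2I$ is replaced by
\begin{equation}\label{main}
\cI_c=c\Big(\frac{\sigma^2}{\tau_c}-1+c\Big).
\end{equation}
No test does better for all $\beta$, even if it knows $f$. Conversely, we construct permutation tests that do not use $f$ and attain \eqref{main}. Thus adaptation remains possible although the errors cannot be estimated consistently. Residual autocorrelations carry information $(1-c)^2$. They are efficient only for normal $f$, and their loss can be arbitrarily large.

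The link between estimation and testing is the following observation. Draw a second error vector from the conditional law of the errors given the design and the residuals. The two vectors are dependent in a complicated way, but their pairs of coordinates are exchangeable in time. A joint central limit theorem for bilinear forms in exchangeable vectors then reduces the likelihood ratio for series correlation to two inner products, which can be computed under the null hypothesis.

Section \ref{sec:res} states the results. Section \ref{sec:clt} gives the joint central limit theorem, and Sections \ref{sec:env} and \ref{sec:att} contain the main proofs.

\section{Efficient tests for series correlation}\label{sec:res}

\subsection{Notation and assumptions}\label{sec:not}
Fix $q\ge1$ and a level $\alpha\in(0,1)$. For $h\in\mathbb R^q$ let
\[
\eps_t=n^{-1/2}\sum_{j=1}^qh_j\eps_{t-j}+u_t,\qquad \eps_t=0\ \text{ for }t\le0,
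\]
where the $u_t$ are i.i.d.\ with density $f$. We test $H_0:h=0$. Expectation in this model is written $\E_{\beta,h}$, and $\E$ refers to $H_0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\Ent$ for differential entropy. The upper $\alpha$-quantiles of $N(0,1)$ and $\chi^2_q$ are $z_\alpha$ and $\chi^2_{q,\alpha}$. Our assumptions are as follows.

\begin{description}
\item[(1): Dimension] $p/n\to c\in(0,1)$.
\item[(2): Design] $x_t=\Sigma^{1/2}z_t$, where $\Sigma=\Sigma_n$ is any positive definite matrix. The entries of $z_1,\dots,z_n$ are i.i.d.\ and independent of the errors. Their law is fixed and has mean $0$, variance $1$, a finite fourth moment and a bounded density.
\item[(3): Errors] $f$ is fixed and has mean $0$, variance $\sigma^2$ and a finite fourth moment. It is absolutely continuous, and its score $\psi=-f'/f$ satisfies $I=\int\psi^2f<\infty$.
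\item[(4): Regular ratio] The function $\Psi_c(\tau)=H(\tau)-\frac c2\log\tau$ has a unique minimizer $\tau_c$ on $(0,\infty)$.
\end{description}

Let $u\sim f$ and $Z\sim N(0,1)$ be independent, and put $W=u+\sqrt\tau Z$, so that $H(\tau)=\Ent(W)$. Define
\[
\eta_\tau(w)=\E(u\mid W=w),\qquad \psi_\tau(w)=\E(\psi(u)\mid W=w)=\frac{w-\eta_\tau(w)}{\tau}.
\]
Then $\psi_\tau$ is the score of $W$, and $J(\tau)=\E\psi_\tau(W)^2\le I$ is its Fisher information. We use the standard identities
\begin{equation}\label{ident}
H'(\tau)=\tfrac12J(\tau),\qquad M(\tau):=\E\Var(u\mid W)=\tau-\tau^2J(\tau),
\end{equation}
and $M'(\tau)=\tau^{-2}\E\{\Var(u\mid W)^2\}$; see \cite{GWSV}. Set
\[
\cI(\tau)=\E\eta_\tau(W)^2\cdot\E\psi_\tau(W)^2=\{\sigma^2-M(\tau)\}J(\tau).
\]
Since $\Psi_c$ tends to infinity at $0$ and at $\infty$, it has a minimizer. Every minimizer solves
\begin{equation}\label{fixed}
\tau J(\tau)=c,\qquad\text{or equivalently}\qquad M(\tau)=(1-c)\tau.
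\end{equation}
Hence $\cI(\tau_c)$ equals the number $\cI_c$ in \eqref{main}.

\subsection{The power envelope}
Let $\cD=\sigma(\bX,e)$. The law of $(\bX,e)$ does not depend on $\beta$. Let $\Lambda_n(h)$ be its likelihood ratio with respect to $H_0$. Put $\eps_t^*=\E(\eps_t\mid\cD)$ and $\psi_t^*=\E(\psi(\eps_t)\mid\cD)$, and let $S_n\in\mathbb R^q$ have coordinates
\[
S_{n,j}=n^{-1/2}\sum_{t>j}\eps^*_{t-j}\psi^*_t.
\]

\begin{thm}\label{th:env}
Suppose that Assumptions {\rm(1)--(4)} hold. Under $H_0$, for each $h\in\mathbb R^q$,
\begin{equation}\label{LAN}
\log\Lambda_n(h)=h'S_n-\tfrac12\cI_c|h|^2+o_P(1),\qquad S_n\Rightarrow N(0,\cI_c\bI_q).
\end{equation}
The convergence of $S_n$ also holds conditionally on $\bX$, in probability.

Let $\varphi_n(\bX,y)$ be any tests, possibly depending on $f$ and on the law of the design, with $\limsup_n\sup_\beta\E_{\beta,0}\varphi_n\le\alpha$. Then, for $h\ne0$ and $r>0$,
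\begin{align}
\limsup_n\ \inf_\beta\E_{\beta,h}\varphi_n&\le\Phi\big(|h|\sqrt{\cI_c}-z_\alpha\big),\label{env1}\\
\limsup_n\ \inf_{|h|=r}\inf_\beta\E_{\beta,h}\varphi_n&\le\PP\big(\chi^2_q(r^2\cI_c)>\chi^2_{q,\alpha}\big),\label{env2}
\end{align}
where $\chi^2_q(\lambda)$ is a chi-square variable with noncentrality $\lambda$.
\end{thm}

\subsection{Tests for a given order and portmanteau tests}\label{sec:tests}
Our statistics are computed from a vector $w=(w_1,\dots,w_n)'$ of residuals that imitates $\eps_t+\sqrt\tau Z_t$. We first describe the statistics and then give two choices of $w$.

Let $\hat\sigma^2=|e|^2/(n-p)$ and $\hat\tau=\max(|w|^2/n-\hat\sigma^2,1/n)$. Among the laws $F$ on the grid $\{k/\sqrt n:|k|\le n\}$, let $\hat F$ minimize the Kolmogorov distance between $F*N(0,\hat\tau)$ and the empirical law of the $w_t$. This is a linear program. Deconvolution of prediction errors was used for the bootstrap in \cite{EP}. Put
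\[
\hat\eta(v)=\frac{\int s\,\ee^{-(v-s)^2/2\hat\tau}\hat F(ds)}{\int \ee^{-(v-s)^2/2\hat\tau}\hat F(ds)},\qquad \hat\psi(v)=\frac{v-\hat\eta(v)}{\hat\tau}.
\]
Standardize the sequences $\hat\eta(w_t)$ and $\hat\psi(w_t)$ to have sample mean $0$ and sample variance $1$, and call the results $\check\eta_t$ and $\check\psi_t$. Define
\[
T_j=n^{-1/2}\sum_{t>j}\check\eta_{t-j}\check\psi_t,\qquad T=(T_1,\dots,T_q)'.
\]
For a unit vector $a$, the \emph{directional test} rejects for large $a'T$. In particular, $T_j$ tests for positive correlation of order $j$. The \emph{portmanteau test} rejects for large $|T|^2$. Critical values are obtained by permuting $w_1,\dots,w_n$, with the usual randomization at ties.

The first choice of residuals is $w^{\rm LS}=ne/(n-p)$.

The second choice, $w^{\rm CF}$, uses cross-fitting. Shuffle the observations at random and cut them into $K=\lceil\log n\rceil+2$ folds whose sizes differ by at most one. For fold $k$, use the next fold in cyclic order for validation and the remaining $n_1$ observations for training. Compute the candidates $b^{(0)},\dots,b^{(K)}$ below from the training set. Let $\hat b_k$ be the one with the smallest sum of squared prediction errors on the validation fold. Set $w_t^{\rm CF}=y_t-x_t'\hat b_k$ for $t$ in fold $k$, and restore the original time order.

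The candidate $b^{(0)}$ is least squares. To define the others, enumerate as $g_1,g_2,\dots$ the finite normal mixtures with rational parameters and mean zero. For $1\le l\le K$, draw $N$ uniformly from the integers satisfying
\begin{equation}\label{window}
n_1-\frac{n_1-p}{l+1}\le N<n_1.
\end{equation}
From the first $N$ training observations, compute the least squares estimate $\bar b$ and the posterior distribution
\[
\Pi(i,db)\propto2^{-i}\,1\{\Var(g_i)\le l\}\prod_{t\le N}g_i(y_t-x_t'b)\,db.
\]
Then put
\[
b^{(l)}=\bar b+\int_{\cB}(b-\bar b)\,d\Pi,\qquad \cB=\Big\{b:\sum_{t\le N}\{x_t'(b-\bar b)\}^2\le lN\Big\}.
\]
Any quantity left undefined by these rules, for instance because a matrix is singular, is set to zero. Neither $f$ nor $\Sigma$ enters the construction.

\begin{thm}\label{th:test}
Let $\tau_{\rm LS}=\sigma^2c/(1-c)$.
\begin{itemize}
\item[(a)] If $p<n$ and the pairs $(x_t,y_t)$ are exchangeable, the tests have exact level $\alpha$ for either choice of $w$.
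\item[(b)] Under Assumptions {\rm(1)--(4)} and local parameter $h$, the choice $w^{\rm CF}$ gives
\[
T\Rightarrow N\big(\sqrt{\cI_c}\,h,\bI_q\big),
\]
uniformly in $\beta$ and $\Sigma$. The directional test with $a=h/|h|$ attains \eqref{env1}, and the portmanteau test attains \eqref{env2}.
\item[(c)] Under Assumptions {\rm(1)--(3)} and local parameter $h$, the choice $w^{\rm LS}$ gives $T\Rightarrow N(\sqrt{\cI(\tau_{\rm LS})}\,h,\bI_q)$, whereas
\[
\sqrt n\,(\gamma_1,\dots,\gamma_q)'/\gamma_0\Rightarrow N\big((1-c)h,\bI_q\big).
\]
\end{itemize}
In {\rm(b)} and {\rm(c)}, the permutation critical values converge in probability to $z_\alpha$ and $\chi^2_{q,\alpha}$.
\end{thm}

The posterior integrals may be expensive to compute. In an important case they can be avoided.

\begin{thm}\label{th:poly}
The candidates $b^{(1)},\dots,b^{(K)}$ can be replaced by candidates that do not use $f$ or $\Sigma$, need polynomially many arithmetic operations, and have the following property. Theorem {\rm\ref{th:test}(a)} still holds, and Theorem {\rm\ref{th:test}(b)} still holds whenever the design is Gaussian and $\tau_c$ is the largest root of \eqref{fixed}. The latter condition is satisfied for every log-concave $f$.
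\end{thm}

As usual, the full permutation distribution may be replaced by the observed value together with $n$ random permutations. This affects neither exactness nor limiting power.

\subsection{Discussion of the statistics}
The next result compares the three amounts of information that appear above.

\begin{prop}\label{pr}
Let $f$ satisfy Assumption {\rm(3)}.
\begin{itemize}
\item[(a)] All but countably many $c\in(0,1)$ are regular. If $f$ is log-concave, \eqref{fixed} has exactly one root and every $c$ is regular.
\item[(b)] At a regular ratio, $\cI_c\ge\cI(\tau_{\rm LS})\ge(1-c)^2$. Both inequalities are equalities if $f$ is normal, and both are strict otherwise.
\item[(c)] As $c\to0$ through regular ratios, $\cI_c\to\sigma^2I$.
\end{itemize}
\end{prop}

\begin{proof}
The function $\ell(c)=\min_\tau\Psi_c(\tau)$ is concave, and each minimizer $\tau$ gives a supergradient $-\frac12\log\tau$. So the minimizer is unique outside a countable set. If $f$ is log-concave, the Brascamp--Lieb inequality gives $0<\Var(u\mid W)\le\tau$, and the mean $M(\tau)$ of this variable is less than $\tau$. Hence $M'(\tau)<M(\tau)/\tau$, and $\tau J(\tau)=1-M(\tau)/\tau$ is strictly increasing. This proves (a).

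The Cram\'er--Rao inequality gives $J(\tau)\ge1/(\sigma^2+\tau)$, with equality exactly when $f$ is normal. By \eqref{ident} and \eqref{fixed},
\[
\tau_c\le\tau_{\rm LS},\qquad \cI(\tau)\ge\sigma^4/(\sigma^2+\tau)^2,
\]
with the same case of equality. Moreover $\cI(\tau)$ is strictly decreasing, because $J$ is nonincreasing and $M$ is strictly increasing. This proves (b). As $c\to0$ we have $\tau_c\to0$, so $J(\tau_c)\to I$ and $M(\tau_c)\to0$, which proves (c).
\end{proof}

Thus even the simple test based on $w^{\rm LS}$ has greater limiting power than the Durbin--Watson test for every non-normal $f$, and it loses nothing for normal $f$.

As an example, let $f=\frac12N(-1,s^2)+\frac12N(1,s^2)$. We have $H(\tau)\ge\frac12\log(2\pi\ee\tau)$ and $H(s^2)\le\log2+\frac12\log(4\pi\ee s^2)$. Comparing $\Psi_c(\tau_c)$ with $\Psi_c(s^2)$ gives $\tau_c\le8^{1/(1-c)}s^2$. So $\cI_c\to\infty$ as $s\to0$, uniformly over regular $c$ in compact subsets of $(0,1)$, while the information in the autocorrelations stays at $(1-c)^2$.

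The same example shows why Assumption (4) is present. Estimating $u$ by the sign of $W$ gives $M(s)/s\to0$ as $s\to0$, while $M(1)$ stays away from zero. So $\tau J(\tau)$ is not increasing when $s$ is small. If every ratio were regular, $c\mapsto\tau_c$ would be a continuous increasing map onto $(0,\infty)$ with inverse $\tau J(\tau)$. Hence some ratio is not regular. There $\tau_c$ has different left and right limits, and the power envelope jumps.

\section{A joint CLT for serial bilinear forms}\label{sec:clt}

\subsection{A brief review}
Wald and Wolfowitz \cite{WW} proved the asymptotic normality of the permutation distribution of a serial covariance. Versions for serial rank statistics and for stationary series are in \cite{HIP} and \cite{RT}. Yin \cite{Yin} considered several quadratic forms in dependent vectors whose coordinates are independent across time. We need a version for coordinates that are only exchangeable and have only two moments. It is close to the classical results, and we include a short proof.

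\subsection{Assumptions and result}
Let $d_2$ be the quadratic Wasserstein distance. Convergence in $d_2$ means weak convergence together with convergence of second moments.

\begin{thm}\label{th:clt}
For each $n$, let $\xi_1,\dots,\xi_n$ be exchangeable random vectors of fixed dimension with average $\bar\xi$. Suppose that their empirical law converges in $d_2$, in probability, to a nonrandom law $\nu$ with covariance matrix $V$. Then the matrices
\[
G_{n,j}=n^{-1/2}\sum_{t>j}(\xi_{t-j}-\bar\xi)(\xi_t-\bar\xi)',\qquad j=1,\dots,q,
\]
converge jointly to independent centered Gaussian matrices $G_j$ with
\[
\Cov(a'G_jb,\tilde a'G_j\tilde b)=(a'V\tilde a)(b'V\tilde b).
\]
Their permutation distribution converges in probability to the same limit.
\end{thm}

\subsection{Proof of Theorem \ref{th:clt}}
By conditioning on the empirical law and passing to subsequences, we may assume that $\xi_t=v_{\pi(t)}$. Here $\pi$ is a uniform permutation, and the $v_i$ are nonrandom with empirical law tending to $\nu$.

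Let $(a_i)$ and $(b_i)$ be real arrays with mean zero and mean square at most one. We claim that
\begin{equation}\label{permvar}
\E\Big(\sum_{t>j}a_{\pi(t-j)}b_{\pi(t)}\Big)^2\le Cn.
\end{equation}
Each summand has second moment at most $2$, so the $O(n)$ pairs of summands that share an index contribute $O(n)$. For any other pair, summing out the last index shows that the expected product is
\[
-\frac1{n-3}\,\E\,a_{\pi(1)}b_{\pi(2)}a_{\pi(3)}\big(b_{\pi(1)}+b_{\pi(2)}+b_{\pi(3)}\big).
\]
This is $O(1/n)$, since the averages of $|a_i|$, $|b_i|$, $|a_ib_i|$ and $b_i^2$ are at most one. The claim follows.

Now take an i.i.d.\ sample from $\nu$, independent of $\pi$. Label its points $\zeta_1,\dots,\zeta_n$ so as to minimize $n^{-1}\sum|v_i-\zeta_i|^2$. This minimum is $o_P(1)$, and the sequence $\zeta_{\pi(t)}$ is again i.i.d. By bilinearity and \eqref{permvar}, replacing $v_i$ by $\zeta_i$ changes $G_{n,j}$ by $o_P(1)$. For an i.i.d.\ sequence we may center at the true mean. The summands are then stationary ergodic martingale differences with the stated covariances, and different lags are uncorrelated. The martingale central limit theorem completes the proof. \qed

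\section{Proof of Theorem \ref{th:env}}\label{sec:env}

A linear change of the regressors reduces the problem to $\Sigma=\bI_p$. We work under $H_0$ unless stated otherwise. Put
\[
\theta=(\bX'\bX)^{-1}\bX'\eps,\qquad \delta=\theta-\E(\theta\mid\cD),\qquad \Gamma=\Cov(\theta\mid\cD).
\]
Thus $\theta$ is the error of least squares and $\delta$ is the error of the Pitman estimator. We write $\cD_{n,p}$ when the dimensions matter. Constants $C$ are uniform for large $n$ and for $p/n$ in compact subsets of $(0,1)$. We write $[v]_a$ for $v$ clipped to the interval $[-a,a]$.

Steps 2--5 establish, for a flat prior, a form of the decoupling principle of Guo and Verd\'u \cite{GV}. The combination of information increments with a conditional central limit theorem follows Reeves and Pfister \cite{RP}. Decorrelation by revealing coordinates goes back to Montanari \cite{Mo}.

\subsection*{Step 1: Moment bounds}
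Rudelson and Vershynin \cite[Theorem 1.1]{RV} proved that if a vector has independent coordinates with uniformly bounded densities, then its projection on any $k$-dimensional subspace has density at most $C^k$. The $j$th diagonal entry of $(\bX'\bX)^{-1}$ is the inverse squared distance from the $j$th column to the span of the others. Taking $k=n-p+1$, we see that this entry has second moment at most $Cn^{-2}$. Since the errors have four moments,
\begin{equation}\label{mom}
\E\theta_j^4+\E\delta_j^4\le Cn^{-2},\qquad \E|\theta|^4+\E|\delta|^4\le C.
\end{equation}
The same bound shows that $\log\det\bX'\bX$ is integrable, and the case $k=1$ shows that $x_t'v$ has density at most $C/|v|$.

Because $\int|f'|\le\sqrt I$, the density $f$ is bounded and continuous and vanishes at infinity. In particular $H(0)$ is finite. Together with the Gaussian upper bound on entropy, these facts show that all entropies below are finite.

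\subsection*{Step 2: The integrated likelihood}
Let
\[
\cZ_{n,p}=\int_{\mathbb R^p}\prod_{t=1}^nf(\eps_t-x_t'b)\,db,\qquad L(n,p)=-\E\log\cZ_{n,p}.
\]
Given $\cD$, the vector $\theta$ has density $v\mapsto\prod_tf(e_t+x_t'v)/\cZ_{n,p}$. Therefore
\begin{equation}\label{Lent}
L(n,p)=nH(0)-\Ent(\theta\mid\cD).
\end{equation}
Recall that $\ell(c)=\min_\tau\Psi_c(\tau)$. We claim that, for every limiting ratio in $(0,1)$,
\begin{equation}\label{free}
L(n,p)=n\,\ell(p/n)+\frac p2\log\frac{p}{2\pi\ee^2}+o(n).
\end{equation}

We use the following case of \cite[Theorem 1]{BKMMZ}. Fix $s,\lambda>0$, and let $\zeta\sim N(0,sp^{-1}\bI_p)$ and $\mathbf Z\sim N(0,\bI_n)$ be independent of each other and of $(\bX,\eps)$. If $\bX$ has i.i.d.\ standardized entries, the errors are i.i.d., and both have finite third moments, then
\[
\frac1p\Ent(\bX\zeta+\eps+\sqrt\lambda\,\mathbf Z\mid\bX)\to
\inf_{0\le\tau\le s}\sup_{r\ge0}\Big\{\frac{H(\tau+\lambda)}c+\frac12\log(1+rs)-\frac{r\tau}2\Big\}.
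\]
In the notation of that paper, the prior is $N(0,s)$, the output function is $(z,a)\mapsto z+a$, the overlap is $s-\tau$, and the left side is minus the free entropy. The supremum of the last two terms over $r$ is $\frac12\{\log(s/\tau)-1+\tau/s\}$.

By data processing, deleting $\sqrt\lambda\,\mathbf Z$ lowers the entropy by at most $n\{H(\lambda)-H(0)\}\le n\lambda I/2$. Next, $\bX\zeta+\eps=e+\bX(\zeta+\theta)$ and $\eps=e+\bX\theta$. Applying the chain rule to both vectors and using \eqref{Lent}, we get
\[
L(n,p)=\Ent(\bX\zeta+\eps\mid\bX)-\Ent(\zeta+\theta\mid\cD).
\]
Finally, by independence and \eqref{mom},
\[
\frac p2\log\frac{2\pi\ee s}p\le\Ent(\zeta+\theta\mid\cD)\le\frac p2\log\frac{2\pi\ee(s+C)}p.
\]
Letting $n\to\infty$, then $\lambda\to0$, then $s\to\infty$ proves \eqref{free}.

\subsection*{Step 3: Adding a column and adding a row}
Let $(x_0,\eps_0)$ be an independent observation, and define
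\[
A(n,p)=\Ent(\theta_p\mid\cD_{n,p}),\qquad B(n,p)=\Ent(\eps_0-x_0'\delta\mid\cD_{n,p},x_0).
\]

Given $\bX$, knowing $(e,\theta_p)$ is equivalent to knowing the residual of $\eps$ on the first $p-1$ columns. Given this information, $(\theta_1,\dots,\theta_{p-1})$ is a known translate of the least squares error in the smaller model. The last column is independent of the smaller model. By \eqref{Lent} and the exchangeability of the columns,
\begin{align}
L(n,p-1)-L(n,p)&=A(n,p),\notag\\
A(n,p)-A(n,p-1)&={\rm MI}(\theta_1;\theta_2\mid\cD_{n,p})\ge0,\label{MI}
\end{align}
where ${\rm MI}$ denotes mutual information.

The conditional density of $\eps_0-x_0'\delta$ at its realized value is $\cZ_{n+1,p}/\cZ_{n,p}$, where the numerator includes observation $0$. Hence $B(n,p)=L(n+1,p)-L(n,p)$. The Pitman estimators based on $n$ and on $n+1$ observations differ by a $\cD_{n+1,p}$-measurable vector. Since conditioning reduces entropy, $B(n+1,p)\le B(n,p)$.

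Both sequences of increments are thus monotone. Each increment lies between its averages over the preceding and the following $\lfloor\kappa n\rfloor$ steps, and these averages are given by \eqref{free}. At a regular $c$, all minimizers of $\Psi_{c'}$ tend to $\tau_c$ as $c'\to c$. So $\ell$ is differentiable at $c$, with $\ell'(c)=-\frac12\log\tau_c$. Letting $n\to\infty$ and then $\kappa\to0$ gives
\begin{equation}\label{incr}
A(n,p)+\tfrac12\log p\to\tfrac12\log(2\pi\ee\tau_c),\qquad B(n,p)\to H(\tau_c).
\end{equation}
This holds along every sequence with $p/n\to c$. Applying it to $p$ and to $p-1$ shows that the mutual information in \eqref{MI} tends to zero.

\subsection*{Step 4: The error of the Pitman estimator}
We prove that
\begin{equation}\label{shell}
|\delta|^2\to\tau_c,\qquad\|\Gamma\|\to0,\qquad\sum_j\delta_j^4\to0
\end{equation}
in probability. The last statement follows from \eqref{mom}.

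Let $\delta^a_j=p^{-1/2}[\sqrt p\,\delta_j]_a$. By \eqref{mom}, $\E|\delta-\delta^a|^2\le C/a^2$. By Step 3 and Pinsker's inequality, the conditional covariance of bounded functions of $\sqrt p\,\delta_1$ and $\sqrt p\,\delta_2$ tends to zero in mean. The columns are exchangeable, so for fixed $a$,
\[
\E\,\tr\{\Cov(\delta^a\mid\cD)^2\}\to0,\qquad\E\Var(|\delta^a|^2\mid\cD)\to0.
\]
Letting $a\to\infty$ gives $\|\Gamma\|\to0$ and $|\delta|^2-V_n\to0$ in probability, where $V_n=\tr\,\Gamma$. Note that $V_n$ is bounded in $L^2$.

Let $\tilde\delta$ be a conditionally independent copy of $\delta$ given $\cD$. Then $\delta'\tilde\delta\to0$, since its conditional second moment is at most $\|\Gamma\|V_n$. For real $v$, expanding the square gives
\begin{multline*}
\E\big|\E(\ee^{{\rm i}vx_0'\delta}\mid\cD,x_0)-\ee^{-v^2V_n/2}\big|^2\\
=\E\,\ee^{{\rm i}vx_0'(\delta-\tilde\delta)}-2\,{\rm Re}\,\E\,\ee^{{\rm i}vx_0'\delta-v^2V_n/2}+\E\,\ee^{-v^2V_n}.
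\end{multline*}
This tends to zero by Lyapunov's theorem, applied to $x_0$ with $(\cD,\delta,\tilde\delta)$ fixed. Thus the conditional law $\nu_n$ of $-x_0'\delta$ given $(\cD,x_0)$ is within $o_P(1)$ of $N(0,V_n)$ in the weak topology. This is the argument of Diaconis and Freedman \cite{DF}. With two independent new rows it gives the conditional limit $N(0,V_n\bI_2)$.

Pass to a subsequence along which $V_n\Rightarrow V$. The Gaussian entropy bound, exchangeability and Jensen's inequality give
\[
A(n,p)\le\frac1{2p}\sum_j\E\log(2\pi\ee\Gamma_{jj})\le\frac12\E\log(2\pi\ee V_n/p).
\]
The positive parts of $\log V_n$ are uniformly integrable. So \eqref{incr} implies $\E\log V\ge\log\tau_c$, and in particular $V>0$ almost surely.

On the other hand, $B(n,p)=\E\,\Ent(f*\nu_n)$. The map $\nu\mapsto\Ent(f*\nu)$ is bounded below and weakly lower semicontinuous. Indeed, weak convergence of $\nu$ gives pointwise convergence of $g=f*\nu$, and Fatou's lemma applies to $g\log(\sup f/g)\ge0$. So \eqref{incr} also implies $\E H(V)\le H(\tau_c)$.

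The two inequalities give $\E\Psi_c(V)\le\Psi_c(\tau_c)$. By Assumption (4), $V=\tau_c$ almost surely. This proves \eqref{shell}. By \eqref{mom}, also $\E|\delta|^2\to\tau_c$.

\subsection*{Step 5: The conditional law of the errors}
Let $\delta_-$ and $\cD_-$ be computed from observations $3,\dots,n$, and put $W_i=\eps_i-x_i'\delta_-$ for $i=1,2$. Then
\[
\cD=\sigma(\cD_-,x_1,x_2,W_1,W_2),
\]
since both sides describe $\bX$ and the class of $\eps$ modulo the column space of $\bX$. Let $\mu_n$ be the conditional law of $(x_1'\delta_-,x_2'\delta_-)$ given $(\cD_-,x_1,x_2)$. By Step 4, $\mu_n\Rightarrow N(0,\tau_c\bI_2)$ in probability. For bounded continuous $k_1,k_2$, Bayes' formula reads
\[
\E\{k_1(\eps_1)k_2(\eps_2)\mid\cD\}=\frac{\int(k_1f)(W_1+v_1)\,(k_2f)(W_2+v_2)\,\mu_n(dv)}{\int f(W_1+v_1)\,f(W_2+v_2)\,\mu_n(dv)}.
\]
The functions $k_if$ are bounded and uniformly continuous, and $(W_1,W_2)$ is tight. With the normal law in place of $\mu_n$, the denominator is a positive continuous function of $(W_1,W_2)$. Hence the ratio equals
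\begin{equation}\label{decouple}
\prod_{i=1}^2\E\{k_i(u)\mid W=W_i\}+o_P(1),\qquad W=u+\sqrt{\tau_c}\,Z.
\end{equation}
Also, $(\eps_1,W_1)$ and $(\eps_2,W_2)$ converge jointly to independent copies of $(u,W)$.

Let $\tilde\eps$ be a conditionally independent copy of $\eps$ given $\cD$, and let $\tilde u$ be a conditionally independent copy of $u$ given $W$. The vectors
\[
\xi_t=\big(\eps_t,\ \psi(\eps_t),\ \tilde\eps_t,\ \psi(\tilde\eps_t),\ \eps_t^*,\ \psi_t^*\big)
\]
are exchangeable. We claim that their empirical law converges in $d_2$, in probability, to the law of
\[
\big(u,\ \psi(u),\ \tilde u,\ \psi(\tilde u),\ \eta_{\tau_c}(W),\ \psi_{\tau_c}(W)\big).
\]
First replace the identity and $\psi$ by bounded continuous functions throughout both displays, including inside the conditional expectations. Then \eqref{decouple} shows that $\xi_1$ and $\xi_2$ converge to independent copies of the limit. By exchangeability, the empirical average of any bounded continuous function converges in $L^2$. Now approximate the identity and $\psi$ in $L^2(f)$. The resulting mean square errors are small uniformly in $n$, because $\eps_t$ and $\tilde\eps_t$ have density $f$ and conditional expectation is a contraction. This proves the claim.

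\subsection*{Step 6: Completion of the proof}
Let $\Delta_n$ have coordinates $n^{-1/2}\sum_{t>j}\eps_{t-j}\psi(\eps_t)$, and define $\tilde\Delta_n$ in the same way from $\tilde\eps$. The average of the $\xi_t$ is $O_P(n^{-1/2})$, so centering is immaterial. Conditional independence gives
\[
\E u\tilde u=\E u\,\eta_{\tau_c}(W)=\E\eta_{\tau_c}(W)^2,
\]
and likewise for the scores. By Theorem \ref{th:clt}, the vectors
\[
S_n,\qquad\Delta_n-S_n,\qquad\tilde\Delta_n-S_n
\]
are asymptotically independent and normal. Their covariance matrices are $\cI_c\bI_q$, $v\bI_q$ and $v\bI_q$, where $v=\sigma^2I-\cI_c$. The last two vectors are conditionally i.i.d.\ given $\cD$. Expanding a square as in Step 4, we obtain
\begin{equation}\label{condclt}
\E\big(\ee^{{\rm i}a'(\Delta_n-S_n)}\mid\cD\big)\to\ee^{-v|a|^2/2}\quad\text{in }L^2,\qquad a\in\mathbb R^q.
\end{equation}

The likelihood ratio $\Lambda_n^\eps(h)$ of the unobserved errors has the classical expansion \cite{Sw,Kr,DKW}
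\begin{equation}\label{fullLAN}
\log\Lambda_n^\eps(h)=h'\Delta_n-\tfrac12\sigma^2I|h|^2+o_P(1).
\end{equation}
In particular the alternatives are contiguous, $\Lambda_n^\eps(h)$ is uniformly integrable, and any singular part has vanishing mass. Hence $\Lambda_n(h)=\E\{\Lambda_n^\eps(h)\mid\cD\}+o_P(1)$; compare \cite{LY}. Truncate $\Lambda_n^\eps(h)$ at a large constant, apply \eqref{condclt} and the tightness of $S_n$, and remove the truncation. The result is
\[
\Lambda_n(h)=\exp\big(h'S_n-\tfrac12\sigma^2I|h|^2+\tfrac12v|h|^2\big)+o_P(1),
\]
which proves \eqref{LAN}. By \eqref{condclt} we also have
\[
\E(\ee^{{\rm i}a'\Delta_n}\mid\bX)=\ee^{-v|a|^2/2}\,\E(\ee^{{\rm i}a'S_n}\mid\bX)+o_P(1).
\]
The left side does not depend on $\bX$, and the conditional convergence of $S_n$ follows.

To bound the power of $\varphi_n$, draw $\beta$ from $N(0,s\bI_p)$. We have $y=e+\bX(\beta+\theta)$. For fixed $n$ and any fixed law of $\eps$, the total variation distance between $(\bX,e,\beta+\theta)$ and $(\bX,e,\beta)$ tends to zero as $s\to\infty$. Choose $s=s_n$ large enough. Then $\varphi_n(\bX,e+\bX\beta)$ is a randomized test based on $\cD$. Its level is at most $\alpha+o(1)$, and its power is at least the minimum power of $\varphi_n$ minus $o(1)$. The Neyman--Pearson lemma and \eqref{LAN} give \eqref{env1}. For \eqref{env2}, apply the same argument to the uniform mixture over $|h|=r$. By \eqref{LAN} and uniform integrability, the likelihood ratio of this mixture is a fixed increasing function of $|S_n|$ plus $o_P(1)$. \qed

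\section{Proofs of Theorems \ref{th:test} and \ref{th:poly}}\label{sec:att}

\subsection*{Step 1: Exact level and equivariance}
Suppose that the observations are exchangeable. Permuting them permutes $w^{\rm LS}$ and leaves $\hat\sigma^2$ unchanged. For $w^{\rm CF}$, the shuffled sample is independent of the shuffle, so restoring the time order applies an independent uniform permutation to the residuals. In both cases $w$ is exchangeable given $\hat\sigma^2$. The functions $\hat\eta$ and $\hat\psi$ depend only on $\hat\sigma^2$ and on the empirical law of the $w_t$. This proves Theorem \ref{th:test}(a).

All candidates are equivariant under $y\mapsto y+\bX b$ and under invertible linear changes of the regressors. So from now on we take $\beta=0$ and $\Sigma=\bI_p$, and each estimator equals its own error. We work under $H_0$ until Step 5. The next three steps establish the following statement for $(w^{\rm CF},\tau_c)$ and for $(w^{\rm LS},\tau_{\rm LS})$:
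\begin{equation}\label{C}
\text{the empirical law of }(\eps_t,w_t)\text{ tends to the law of }(u,u+\sqrt\tau Z)
\end{equation}
in $d_2$, in probability.

\subsection*{Step 2: One candidate is close to the Pitman estimator}
We show that
\begin{equation}\label{best}
\min_{0\le l\le K}|b^{(l)}|^2\le\tau_c+o_P(1).
\end{equation}
We start from Barron's observation \cite{Ba} that a Bayes mixture has small cumulative prediction regret. We then turn closeness of predictive densities into closeness of coefficient vectors.

Fix $l>\sigma^2+1$. Constants below do not depend on $l$. A subscript $N$ refers to the first $N$ training observations. Let $\omega_i$ be the normalized prior weights, and let $\hat\cZ_N$ be the $\omega$-average of the integrated likelihoods obtained with $g_i$ in place of $f$. Then $R_N=\E\log(\cZ_{N,p}/\hat\cZ_N)$ is the Kullback--Leibler divergence on $\cD_N$ between the true law and the mixture. By data processing,
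\[
0\le R_N\le\log(1/\omega_i)+N\,{\rm KL}(f,g_i)\qquad\text{whenever }\omega_i>0.
\]
The infimum of ${\rm KL}(f,g_i)$ over these $i$ is zero. To see this, take rational mixtures $g$ that tend to $f$ in $L^1$ and have mean zero and variance at most $\sigma^2+1$. Replace $g$ by $g^\circ=(1-\lambda)g+\lambda N(0,1)$ with small rational $\lambda$. Then $\log^+(f/g^\circ)\le C_\lambda(1+x^2)$, and dominated convergence gives $\limsup{\rm KL}(f,g^\circ)\le-\log(1-\lambda)$. It follows that $R_{n_1}=o(n)$.

Let $(x_0,\eps_0)$ be a new observation. Independently of it, draw $(i,b)$ from $\Pi$ and then $u^\circ$ from $g_i$. Put
\[
d=b-\delta_N,\qquad Y=\eps_0-x_0'\delta_N,\qquad Y^\circ=u^\circ+x_0'd.
\]
By equivariance, the law of $(i,d)$ under $\Pi$ is $\cD_N$-measurable. The increment $R_{N+1}-R_N$ is the mean divergence between the conditional laws of $Y$ and $Y^\circ$ given $\mathcal F=\sigma(N,\cD_N,x_0)$. The window \eqref{window} has length of order $n$, so the average increment over it tends to zero. By Pinsker's inequality, the mean total variation distance between these conditional laws tends to zero. We also have
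\[
\E(Y\mid\mathcal F)=0,\qquad\E Y^2\le C.
\]

Since $x_0'd$ has conditional density at most $C/|d|$, there is a constant $C_1$ such that, for fixed $a$,
\[
\tfrac12\PP(|d|>C_1a)\le\PP(|Y^\circ|>a)\le C/a^2+o(1).
\]
Let $\Omega$ be the event that the eigenvalues of $\bX_N'\bX_N/N$ lie in $[1/C,C]$. By the theorem of Bai and Yin \cite{BY} and the monotonicity of $\bX_N'\bX_N$ in $N$, we have $\PP(\Omega)\to1$. Now $\bar b=\theta_N$ and $\E|\theta_N-\delta_N|^2\le C$. Taking $a$ of order $\sqrt l$, we find
\[
\PP(b\notin\cB)\le C/l+o(1).
\]
The definition of $\cB$ and the bound $\Var(g_i)\le l$ give $\E\{(Y^\circ)^21_{\cB}1_\Omega\}\le Cl$.

Let $m=\int_{\cB}(b-\delta_N)\,d\Pi$. Each $g_i$ has mean zero, so $x_0'm=\E(Y^\circ1_{\cB}\mid\mathcal F)$. Write
\[
Y^\circ1_{\cB}=[Y^\circ]_a-[Y^\circ]_a1_{\cB^c}+(Y^\circ-[Y^\circ]_a)1_{\cB}.
\]
We compare the first term with $[Y]_a$, apply the Cauchy--Schwarz inequality to the second, and use $|v-[v]_a|\le v^2/a$. This gives
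\[
\E|x_0'm|1_\Omega\le\frac Ca+\frac C{\sqrt l}+\frac{Cl}a+o(1).
\]
Take $a=l^{3/2}$. The fourth moment assumption and H\"older's inequality give $\E|x_0'v|\ge|v|/C$ for fixed $v$. Since $b^{(l)}-\delta_N=m+(\theta_N-\delta_N)\Pi(\cB^c)$, we conclude that
\begin{equation}\label{close}
\limsup_n\E|b^{(l)}-\delta_N|1_\Omega\le C/\sqrt l.
\end{equation}

For fixed $N$, the difference $\delta_N-\delta_{n_1}$ is $\cD_{n_1}$-measurable. Hence
\[
\E|\delta_N-\delta_{n_1}|^2=\E|\delta_N|^2-\E|\delta_{n_1}|^2.
\]
The same identity shows that $\E|\delta_N|^2$ is nonincreasing in $N$. Choose regular ratios $c_l\to c$ such that $c_l$ exceeds the limit of $p/N$ at the left end of \eqref{window}. By Step 4 of Section \ref{sec:env}, the last display is at most $\tau_{c_l}-\tau_c+o(1)$ throughout the window. As $l\to\infty$, $\tau_{c_l}\to\tau_c$. Since $K\to\infty$, \eqref{close} and \eqref{shell} now prove \eqref{best}.

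\subsection*{Step 3: Validation and cross-fitting}
For a candidate $b$, consider the average of $(\eps_t-x_t'b)^2-\eps_t^2$ over the validation fold. Its conditional mean is $|b|^2$, and its conditional variance is at most $CK(1+|b|^2)^2/n$. By Chebyshev's inequality, with probability $1-O(K^3n^{-1/2})$ all $K(K+1)$ such averages are within $n^{-1/4}(1+|b|^2)$ of their means. On this event, for every fold,
\begin{equation}\label{valid}
1+|\hat b_k|^2\le\frac{1+n^{-1/4}}{1-n^{-1/4}}\ \min_l\big(1+|b^{(l)}|^2\big).
\end{equation}
By \eqref{best}, $|\hat b_k|^2\le\tau_c+o_P(1)$.

Let $\delta$, $\Gamma$ and $\cD$ now refer to all observations outside fold $k$. By equivariance, $r=\hat b_k-\delta$ is a function of $\cD$ and of independent randomization. So $\delta'r$ has conditional second moment at most $\|\Gamma\||r|^2$. By \eqref{shell},
\[
|\hat b_k|^2=\tau_c+|r|^2+o_P(1+|r|),
\]
which forces $r\to0$. By \eqref{shell} and Lyapunov's theorem, the conditional law of $x_0'\hat b_k$ tends to $N(0,\tau_c)$ in probability.

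Given the other folds and the randomization, the pairs $(\eps_t,w_t)$ in fold $k$ are i.i.d. So the fold average of a bounded continuous function converges in $L^1$ to the limit required in \eqref{C}. This is uniform in $k$, because its law depends on $k$ only through the sizes of two folds. Averaging over $k$ gives weak convergence in \eqref{C}.

On the event \eqref{valid} we have $1+|\hat b_k|^2\le2(1+|b^{(0)}|^2)$ for large $n$. This inequality does not involve fold $k$. By \eqref{mom}, the expectation of $(x_t'\hat b_k)^4$ on the event that it holds is at most $C$. Hence $n^{-1}\sum_t(w_t-\eps_t)^4=O_P(1)$, and the convergence holds in $d_2$.

\subsection*{Step 4: Least squares residuals}
Let $\bX_+$ consist of the first two rows of $\bX$. Let $\bX_-$ and $\theta_-$ be formed from the other rows. The deletion formula gives
\[
(e_1,e_2)'=\{\bI_2+\bX_+(\bX_-'\bX_-)^{-1}\bX_+'\}^{-1}\{(\eps_1,\eps_2)'-\bX_+\theta_-\}.
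\]
The Marchenko--Pastur law and \cite{BY} give $\tr(\bX_-'\bX_-)^{-1}\to c/(1-c)$ and $\tr(\bX_-'\bX_-)^{-2}\to0$. By the variance formula for quadratic forms, the inverse matrix in the display tends to $(1-c)\bI_2$ and $|\theta_-|^2\to\tau_{\rm LS}$. By \eqref{mom} and Lyapunov's theorem, $(\eps_1,w_1^{\rm LS})$ and $(\eps_2,w_2^{\rm LS})$ converge to independent copies of $(u,u+\sqrt{\tau_{\rm LS}}Z)$. Exchangeability gives weak convergence of the empirical law. The same variance formula gives $\hat\sigma^2\to\sigma^2$, so
\[
|w^{\rm LS}|^2/n\to\sigma^2/(1-c)=\sigma^2+\tau_{\rm LS}.
\]
This proves \eqref{C} for $w^{\rm LS}$. Assumption (4) was not used.

\subsection*{Step 5: The limiting power}
Suppose that \eqref{C} holds. Then $\hat\tau\to\tau$, and $\hat F*N(0,\hat\tau)$ tends weakly to $f*N(0,\tau)$ in probability. Dividing characteristic functions shows that $\hat F$ tends weakly to the law of $u$. Hence $\hat\eta\to\eta_\tau$ and $\hat\psi\to\psi_\tau$ locally uniformly. If $\hat F[-a,a]\ge1/2$, Jensen's inequality gives
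\[
\ee^{(v-\hat\eta(v))^2/2\hat\tau}\le\Big(\int\ee^{-(v-s)^2/2\hat\tau}\hat F(ds)\Big)^{-1}\le2\,\ee^{(|v|+a)^2/2\hat\tau}.
\]
So, with probability tending to one, both estimated functions are bounded by $C(1+|v|)$. Using \eqref{C} and approximating $\psi$ in $L^2(f)$, we see that the empirical law of the exchangeable vectors
\[
\big(\eps_t,\ \psi(\eps_t),\ w_t,\ \hat\eta(w_t),\ \hat\psi(w_t)\big)
\]
tends in $d_2$ to the law of $(u,\psi(u),W,\eta_\tau(W),\psi_\tau(W))$.

By Theorem \ref{th:clt}, $(T,\Delta_n)$ is asymptotically normal, and $T$ has limiting covariance $\bI_q$. The limiting cross-covariance is
\[
\frac{\E\{u\,\eta_\tau(W)\}\ \E\{\psi(u)\psi_\tau(W)\}}{\sqrt{\cI(\tau)}}\,\bI_q=\sqrt{\cI(\tau)}\,\bI_q.
\]
Le Cam's third lemma and \eqref{fullLAN} give $T\Rightarrow N(\sqrt{\cI(\tau)}\,h,\bI_q)$ under $h$. Theorem \ref{th:clt} also gives the convergence of the permutation critical values under $H_0$, and contiguity transfers it to the alternatives.

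For the autocorrelations, use $w^{\rm LS}_t$ in both positions of the bilinear form. Its sample mean is $O_P(n^{-1/2})$, and the cross-covariance becomes
\[
\frac{\E(uW)\,\E\{\psi(u)W\}}{\E W^2}\,\bI_q=\frac{\sigma^2}{\sigma^2+\tau_{\rm LS}}\,\bI_q=(1-c)\bI_q.
\]
The proof of Theorem \ref{th:test} is complete. \qed

\subsection*{Step 6: Proof of Theorem \ref{th:poly}}
Steps 1, 3 and 5 use only three properties of the candidates: they are equivariant, they include least squares, and they satisfy \eqref{best}. We construct inexpensive candidates with these properties. In this step $\bX,y,\eps$ refer to the training set, and $m=n_1-p$.

Let the columns of $U$ be a uniformly random orthonormal basis of the residual space. Let $A_0$ be an independent $m\times n_1$ matrix with i.i.d.\ $N(0,1/m)$ entries, and put $A=(A_0A_0')^{1/2}U'$. For a Gaussian design the residual space is uniformly distributed. By the polar decomposition, $A$ then has the same law as $A_0$. It is independent of $\eps$, and $Ay=A\eps$ is observed.

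Given Lipschitz functions $\phi_0,\dots,\phi_k$, run approximate message passing from $v^0=0$ and $r^0=Ay$:
\[
v^{j+1}=\phi_j(v^j+A'r^j),\qquad r^{j+1}=Ay-Av^{j+1}+\frac{r^j}m\sum_t\phi_j'\big((v^j+A'r^j)_t\big).
\]
Bayati and Montanari \cite[Theorem 1]{BM} proved that $|v^{k+1}-\eps|^2/m\to s_{k+1}$, where
\[
s_0=\frac{\sigma^2}{1-c},\qquad s_{j+1}=\frac{\E\{\phi_j(u+\sqrt{s_j}Z)-u\}^2}{1-c}.
\]
Put $b=(\bX'\bX)^{-1}\bX'(y-v^{k+1})$, which is equivariant. The vector $\eps-v^{k+1}$ depends on $\bX$ only through its column space. Given that space, the restriction of $\bX\bX'$ to it is a standard Wishart matrix with $n_1$ degrees of freedom. Thus $|b|^2$ is the squared norm of the projection of $\eps-v^{k+1}$ on the column space, divided by a $\chi^2_{m+1}$ variable. It follows that $|b|^2\le s_{k+1}+o_P(1)$.

With posterior means in place of the $\phi_j$, the recursion is $s_{j+1}=M(s_j)/(1-c)$. Since $M$ is increasing and bounded by $\sigma^2$, this sequence decreases to the largest root of \eqref{fixed}. Any finite number of its steps can be approximated using Lipschitz piecewise linear functions with finitely many rational parameters. Enumerate the finite sequences of such functions, allowing repetitions, so that the $l$th has description length $O(l)$. Let $b^{(l)}$ be the estimator obtained from the $l$th sequence. These candidates need polynomially many operations, and they satisfy \eqref{best} when the largest root is $\tau_c$. The last assertion of the theorem follows from Proposition \ref{pr}(a). \qed

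\section{Conclusion and further discussion}

Under Assumptions (1)--(4), the cost of proportionally many unknown coefficients is described by one number, the variance $\tau_c$ of a Gaussian noise added to each error. The efficient statistic correlates the posterior mean of a past error with the posterior mean of the present score. For normal errors both factors are linear, and one recovers the residual autocorrelations. For other errors both are nonlinear, and they can be learned from the data with no loss of local power.

The results have limitations. Exactness requires exchangeable observations, and the value of the envelope requires the random design of Assumption (2). Arbitrary fixed designs and serially dependent regressors, which are considered in \cite{Yin}, are not covered. We do not describe the limit experiment at the exceptional ratios where the envelope jumps. The power statements are asymptotic, and we have not studied finite-sample performance. Finally, when $\tau_c$ is smaller than the largest root of \eqref{fixed}, we do not know whether a test computable in polynomial time can attain the envelope.

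\end{document}
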